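\documentclass[letterpaper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\argmin}{\operatorname{argmin}}

\begin{document}
\title{Active Learning of Certified Clusterings\\ Using an Optimal Number of Pairwise Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In clustering with side information, $n$ points are to be split into at most $k$ groups on the basis of costly and unreliable pairwise labels. Ailon and Begleiter approach this task with an iterative process built on smooth relative regret approximations. They show that the cost of the iterates becomes nearly optimal, and leave the stopping condition unspecified.

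We ask how many labels are needed to find a clustering at which such a process can stop: one that no competitor improves upon by more than $\eps$ times the distance between the two. This is much more than near-optimality. Such a clustering is exactly optimal for a slightly reweighted input, and on a stable input it is the optimum itself.

We show that the answer is $\Theta(nk\eps^{-2}\log n)$ whenever $n\geq\poly(k/\eps)$, and we determine it up to a factor of $\log^3 n$ for all other parameters. Our algorithm assumes nothing about the labels or the cluster sizes, and runs in time $O(nk\eps^{-2}\log n)+2^{\poly(k/\eps)}$. The lower bound holds already for stable inputs.
\end{abstract}

\section{Introduction}

A practitioner who has no trustworthy distance function for her data can still cluster it by asking an annotator whether two given points belong together. Every answer has a price and some answers are wrong. She therefore wants a clustering that agrees well with all the answers she could have received, while paying for few of them.

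The usual meaning of ``agrees well'' is that the number of violated answers is within a factor $1+\eps$ of the minimum. This guarantee is global, and it lets noise in one part of the data excuse any mistake in another. If a few large clusters are noisy, a near-optimal solution may destroy a small cluster about which the annotator is perfectly consistent. It may also misplace a point against every answer that involves that point.

A stronger requirement is that no proposed change, large or small, be clearly supported by the pairs that it affects. Among those pairs, the change should correct at most a $(1+\eps)/2$ fraction. We call a clustering with this property \emph{$\eps$-stationary}. The notion comes out of the process of \citet{AB12}, which estimates the advantage of every competitor over the current clustering, with an error of $\eps$ times their distance, and moves to the apparent best. If that process ever stays put, then its clustering is $\eps$-stationary. However, it need not stay put, and it may never visit a stationary clustering. In this work we determine the price of finding one.

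\subsection{Previous Related Work}

Minimizing the number of violated pairs is \emph{correlation clustering} \citep{BBC04}. For a fixed number of clusters it has a PTAS \citep{GG06}, whose running time was reduced to $n^2 2^{\poly(k/\eps)}$ by \citet{KS09}. The method of \citet{AB12}, in the version of \citet{ABE14}, finds a $(1+\eps)$-approximation from $O(n\max\{\eps^{-2}k^3,\eps^{-3}k^2\}\log^2 n)$ queries, without regard to running time. \citet{AK12} use $O(\eps^{-14}k^{36}n\log n)$ queries and time $n^{\poly(k/\eps)}$. For additive error with an unbounded number of clusters, see \citet{BCPV19} and \citet{GHP26}. None of these approximation guarantees implies stationarity.

Stationary points are those supplied by the variational principle of \citet{Eke74}. In our setting they are also the \emph{certified} solutions of \citet{MM20}, so finding them includes solving exactly the instances that are \emph{stable} in the sense of \citet{BL12}. \citet{BDLS13} solve $(1+\eps)$-stable dense Max-Cut in time $n^{O(1/\eps^2)}$. On general graphs, correlation clustering with $k\ge3$ clusters is hard under any amount of stability \citep{MMV14}. We know of no earlier query bounds for certified or stable correlation clustering.

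Exact recovery from few queries has been studied under stochastic noise. If each answer is correct with advantage $\eps$, then all large planted clusters can be found from $O(nk\eps^{-2}\log n)$ queries \citep{MS17}, even if the noise is semi-random \citep{DMT22}. For fully random noise the leading term drops to $O(n(k+\log n)\eps^{-2})$ \citep{XH22}.

\subsection{Our Contribution}

Our main result (Theorem~\ref{thm:main}) is an algorithm that finds an $\eps$-stationary $k$-clustering of an arbitrary input using
$$O(nk\eps^{-2}\log n)+\poly(k/\eps)\ \text{ queries}\qquad\text{and}\qquad O(nk\eps^{-2}\log n)+2^{\poly(k/\eps)}\ \text{ time}.$$
For fixed $k$ and $\eps$, it therefore solves every $(1+\eps)$-stable instance exactly in time $O(n\log n)$, whatever the cluster sizes. Viewed merely as an approximation scheme, it improves, for large $n$, on the query bounds and running times of the schemes above. We also prove that $\Omega(\min\{n^2,nk\eps^{-2}\log n\})$ queries are necessary, even on stable instances (Theorem~\ref{thm:lower}). In particular the product $k\log n$, which can be avoided under fully random noise, cannot be avoided under stability alone.

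Several of our tools are borrowed. Enumerating the labelings of a small sample goes back to \citet{AKK99} and \citet{GGR98}, and \citet{AK12} also check the guesses on a second sample. Fixing the points of large clusters and recursing on the rest follows \citet{GG06} and \citet{KS09}. Breaking ties by random weights is in the spirit of \citet{MVV87}. We add two ingredients. The first is an estimator whose error has the same distribution on every input, so that sampling error can be treated as a perturbation of the objective fixed in advance. It resembles the use of Bernoulli factories by \citet{DHKN17}. The second is a system of small bonuses which keeps the later levels of the recursion from invalidating the earlier ones.

Section~\ref{sec:notation} contains the definitions. In Section~\ref{sec:srra} we modify the iterative process so that it stops, which is optimal up to a factor of $\log^3 n$ for all parameters. The main algorithm is in Section~\ref{sec:main} and the lower bound in Section~\ref{sec:lower}.

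\section{Notation and Definitions}\label{sec:notation}

The input is a graph $G=(V,E)$ on $n$ points. Put $s(u,v)=1$ for an edge, $s(u,v)=-1$ for a nonedge, and $s(u,u)=0$. A query reveals one value $s(u,v)$. We assume that $2\le k\le n$ and that $n$ exceeds a suitable constant. The letter $C$ denotes large absolute constants. Arithmetic on reals and drawing a uniform random number take unit time.

We describe a $k$-clustering by a labeling $x\in[k]^V$, with possibly empty clusters $X_j=\{u:x_u=j\}$. Similarly $y$ has clusters $Y_j$. The number of separated edges plus the number of unseparated nonedges is $\cost(x)$. Equivalently,
$$\cost(x)=|E|-W(x),\qquad W(x)=\sum_j\sum_{\{u,v\}\subseteq X_j}s(u,v)\ .$$
The distance $d(x,y)$ is the number of pairs that are together in exactly one of $x,y$. We say that $x$ is \emph{$\eps$-stationary} if
$$\cost(x)\le\cost(y)+\eps\, d(x,y)\qquad\text{for all $k$-clusterings $y$}\ .$$
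We say that $G$ is \emph{$\eps$-stable} if some $k$-clustering $x^*$ satisfies $\cost(y)>\cost(x^*)+\eps\, d(x^*,y)$ for all $k$-clusterings $y$ with $d(x^*,y)>0$. In that case $x^*$ is the only $\eps$-stationary partition.

Let $\gamma=(1+\eps)/(1-\eps)$. If passing from $x$ to $y$ corrects $p$ pairs and spoils $p'$ pairs, stationarity says that $p\le\gamma p'$. Hence $x$ is a $\gamma$-approximation. Moreover, $x$ is exactly optimal once the pairs that it satisfies have their weight raised from $1$ to $\gamma$, which is to say that it is $\gamma$-certified. Likewise, $\eps$-stability is Bilu--Linial stability with factor $\gamma$.

It is easier to work with distances that see the labels. Let $h(x,y)=|\{u:x_u\ne y_u\}|$. Let $P(x,y)$ be the sum over $j$ of the number of pairs contained in exactly one of $X_j,Y_j$. Finally, let
$$D(x,y)=\sum_j|X_j\triangle Y_j|\cdot|X_j\cup Y_j|\ .$$
The following are immediate, using Cauchy--Schwarz for the bound on $h$:
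\begin{equation}\label{eq:D}
P\le D,\qquad \sum_{u:\,x_u\ne y_u}\big(|X_{x_u}|+|X_{y_u}|\big)\le D,\qquad \frac{4h^2}{k}\le\sum_j|X_j\triangle Y_j|^2\le D\ .
\end{equation}

\begin{lem}\label{lem:align}
The labels of $y$ can be permuted so that $D(x,y)\le16\,d(x,y)$.
\end{lem}
\begin{proof}
Let $t_{ij}=|X_i\cap Y_j|\cdot|X_i\triangle Y_j|$, so that $\sum_{i,j}t_{ij}=2d(x,y)$. Match $X_i$ with $Y_j$ if $|X_i\cap Y_j|>|X_i\cup Y_j|/2$. This is a partial matching, and a matched pair contributes at most $2t_{ij}$ to $D$. Pair the remaining clusters arbitrarily. Such a pair contributes at most $2|X_i|^2+2|Y_j|^2$. If $X_i$ is unmatched then $|X_i\triangle Y_j|\ge|X_i|/2$ for all $j$, so $|X_i|^2\le2\sum_jt_{ij}$. The same holds for an unmatched $Y_j$. In total, each $t_{ij}$ is charged at most $8$ times.
\end{proof}

For a matrix $w$ we write $w(u,X)=\sum_{v\in X}w(u,v)$. With $z_j=\one_{Y_j}-\one_{X_j}$ we have
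\begin{equation}\label{eq:expand}
W(y)-W(x)=\sum_j\Big(\sum_uz_j(u)\,s(u,X_j)+Q(z_j)\Big),\qquad Q(z)=\sum_{\{u,v\}}s(u,v)z(u)z(v)\ .
\end{equation}
This identity holds with any symmetric matrix of zero diagonal in place of $s$.

\section{A Stopping Rule for the $\eps$-SRRA Method}\label{sec:srra}

A \emph{$\delta$-smooth relative regret approximation} ($\delta$-SRRA) at $x$ is a function $\hat\Delta_x$ with
$$\big|\hat\Delta_x(y)-(\cost(y)-\cost(x))\big|\le\delta\,d(x,y)\qquad\text{for all }y\ .$$
The process of \citet{AB12} repeatedly replaces $x$ by a minimizer of $\hat\Delta_x$.

This alone does not lead to stationarity. Let $k=2$ and let $G$ consist of three disjoint cliques of size $m$, so that the optimal cost is $m^2$. Let $f_i$ separate the $i$'th clique from the other two, except for one of its points, which is left with the other two. Then $\cost(f_i)=m^2+3m-1$ and $d(f_1,f_2)=\Theta(m^2)$. An SRRA at $f_1$ may be exact everywhere except at $f_2$, where it is too low by $\delta\,d(f_1,f_2)$, and symmetrically at $f_2$. For large $m$ the process then alternates between $f_1$ and $f_2$. Neither is $\eps$-stationary for any $\eps<1$, because returning the stray point corrects every pair that it affects.

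The remedy is to charge for movement at an increasing rate. This is analogous to recursive regularization for finding small gradients \citep{AZ18}. We first give an SRRA with a smaller sample than that of \citet{AB12}.

\begin{lem}\label{lem:srra}
A $\delta$-SRRA at any $x$ can be built with probability $1-n^{-2}$ from $O(nk\delta^{-2}\log n)$ queries.
\end{lem}
\begin{proof}
Let $\theta=\delta/96$, $q=\lceil C\theta^{-2}\log n\rceil$ and $\sigma_u=|X_{x_u}|$. We estimate the terms of \eqref{eq:expand}, with $y$ labeled as in Lemma~\ref{lem:align}. Drawing $q$ points of $X_j$ for each $u$ and $j$ gives every $s(u,X_j)$ to within $\theta|X_j|$. The linear terms then have total error at most $\theta D$.

Next, query each pair independently with probability $p_{uv}=\min\{1,q/\max\{\sigma_u,\sigma_v\}\}$. Since $\sum_v1/\sigma_v\le k$, this takes $O(nkq)$ queries with high probability. Fix $z\in\{0,\pm1\}^V$ with support $H$ of size $\ell\ge1$, and let $\sigma(H)=\sum_{u\in H}\sigma_u$. Discard the points of $H$ with $\sigma_u>\ell/\theta$. This changes $Q(z)$ by at most $\theta\sigma(H)$. Estimate the remaining sum from the queried pairs, with weights $1/p_{uv}$. The random terms are bounded by $\ell/(\theta q)$ and have total variance at most $\ell\sigma(H)/q$. By Bernstein's inequality the deviation exceeds $\theta(\ell^2+\sigma(H))$ with probability at most $2\exp(-\theta^2q\ell/2)$. There are at most $(2n)^\ell$ such vectors $z$, so a union bound covers all of them.

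Each moved point lies in the support of two vectors $z_j$. By \eqref{eq:D}, the quadratic terms therefore have total error at most $5\theta D$. Altogether the error is at most $6\theta D\le\delta\,d(x,y)$.
\end{proof}

\begin{thm}\label{thm:prox}
For all $n,k$ and $\eps\in(0,1)$, an $\eps$-stationary $k$-clustering can be found with probability $1-1/n$ from $O(\min\{n^2,nk\eps^{-2}\log^4n\})$ queries.
\end{thm}
\begin{proof}
The bound $n^2$ is trivial. Let $T=\lceil2\log_2n\rceil$, $\delta=\eps/(6T+1)$ and $\lambda_t=6\delta t$. Starting from any $x^0$, set
$$x^{t+1}=\argmin_y\big\{\hat\Delta_{x^t}(y)+\lambda_t\,d(x^t,y)\big\},\qquad d_t=d(x^t,x^{t+1})\ ,$$
using a fresh $\delta$-SRRA each time, and stop when $d_t=0$. For every $y$,
$$\cost(x^{t+1})+(\lambda_t-\delta)d_t\le\cost(y)+(\lambda_t+\delta)\,d(x^t,y)\ .$$
Taking $y=x^t$ gives $(\lambda_t-\delta)d_t\le\cost(x^t)-\cost(x^{t+1})$. The triangle inequality gives
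\begin{equation}\label{eq:prox}
\cost(x^{t+1})\le\cost(y)+(\lambda_t+\delta)\,d(x^{t+1},y)+2\delta d_t\ .
\end{equation}
Combine the first of these at step $t+1$ with \eqref{eq:prox} for $y=x^{t+2}$. We get $(\lambda_{t+1}-\lambda_t-2\delta)d_{t+1}\le2\delta d_t$, that is, $d_{t+1}\le d_t/2$. Since $d_0<n^2$, some $t\le T$ has $d_t=0$. Then \eqref{eq:prox} says that $x^{t+1}$ is $\eps$-stationary.
\end{proof}

\section{Stationary $k$-Correlation Clustering at the Price of One SRRA}\label{sec:main}

The last proof loses a factor $\log n$ in the number of iterations and a factor $\log^2n$ in their accuracy. It also needs exponential time. We now remove all three losses. We first obtain stationarity up to a very small additive error, and then eliminate that error by a recursion on few points.

We begin with the estimator.

\begin{lem}\label{lem:noise}
For every $\delta\in(0,1/4]$ there are a distribution $\mu$ on $[-\delta,\delta]$, of density at most $4/\delta$, and a procedure with the following property. Given independent copies of any random variable $S\in[-2,2]$ with mean $p$, it returns a number whose law is within total variation distance $n^{-4}$ of that of $p+\xi$, where $\xi\sim\mu$. Its expected time and number of samples are $O(\delta^{-2}\log n)$.
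\end{lem}
\begin{proof}
Let $q=\lceil C\delta^{-2}\log n\rceil$ and $\zeta=n^{-4}/10$. To \emph{test} a number $z\in[-3,3]$, toss $q$ coins, each with heads probability $\frac12+\frac{S-z}{10}$ for a fresh copy of $S$. Accept if the fraction of heads is within $\delta/20$ of $\frac12$. The tosses are independent with heads probability $\frac12+\frac{p-z}{10}$. So the acceptance probability is $\psi(z-p)$, for a function $\psi$ that does not depend on the law of $S$. By Hoeffding's inequality, $\psi\ge\frac12$ on $[-\delta/4,\delta/4]$ and $\psi\le\zeta$ outside $[-\delta,\delta]$. Let $\mu$ have density proportional to $\psi$ on $[-\delta,\delta]$. This density is at most $4/\delta$.

The procedure first computes the average $\hat p$ of $q$ samples. It then tests independent uniform points of $[\hat p-2\delta,\hat p+2\delta]$ and returns the first one accepted, giving up after $C\log n$ tests. With probability at least $1-\zeta$ the interval contains $[p-\delta,p+\delta]$. In that case each test accepts with probability at least $1/16$, and we give up with probability at most $\zeta$. An accepted point has density proportional to $\psi(z-p)$ on the interval. It lies outside $[p-\delta,p+\delta]$ with probability at most $8\zeta$, and otherwise has exactly the desired law.
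\end{proof}

For the recursion we need more general objectives. A \emph{system} on a set $U\subseteq V$ is a function
$$F(y)=\sum_j\sum_{\{u,v\}\subseteq Y_j}w_j(u,v)+\sum_{u\in U}b(u,y_u),\qquad y\in[k]^U\ .$$
Here the $b(u,j)$ are arbitrary known numbers. The $w_j$ are symmetric with zero diagonal, $|w_j|\le2$, and $w_j(u,v)$ can be computed from one query. The point of the next lemma is that the cost per point does not depend on $\eta$.

\begin{lem}\label{lem:coarse}
Let $\beta=1/(1000\log_2n)$ and $\delta,\eta\in(0,1/4]$. Given a system $F$ on $N$ points, one can find, with probability at least $1-5\beta$, a labeling $x$ such that
$$F(y)-F(x)\le2\delta P(x,y)+\eta N^2\qquad\text{for all }y\ .$$
The expected number of queries is $O(Nk\delta^{-2}\log n)+L^2$ and the expected time is $O(Nk\delta^{-2}\log n)+2^L$, where $L=\poly(k/(\delta\eta))\log\log n$.
\end{lem}
\begin{proof}
Set
$$\alpha=\frac\eta{62},\qquad\omega=\frac{\alpha^2\delta}{64k^3},\qquad a=\Big\lceil C\omega^{-2}\log\frac k{\alpha\beta}\Big\rceil,\qquad a'=\lceil C\alpha^{-2}a\log k\rceil\ .$$
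If $N<a'$, query all pairs and maximize $F$ exhaustively. Otherwise $a\le\alpha N$ and $\omega N\ge1$.

We first describe an idealized algorithm that ignores the query cost. Draw independent $\xi_{uj}\sim\mu$ for all $u,j$. Let $F^\xi$ be $F$ with $w_j(u,v)$ replaced by
$$w^\xi_j(u,v)=w_j(u,v)+\xi_{uj}+\xi_{vj}\in[-3,3]\ .$$
The differences $F(y)-F(x)$ and $F^\xi(y)-F^\xi(x)$ are within $2\delta P(x,y)$ of each other. It therefore suffices to maximize $F^\xi$ up to an additive $\eta N^2$.

\medskip\noindent\emph{Guessing.} Draw independent uniform points $v_1,\dots,v_a\in U$, and let $R$ be the set they form. For a guess $g\in[k]^a$ define the scores
$$\phi_g(u,j)=b(u,j)+\frac Na\sum_{i:\,g_i=j}w^\xi_j(u,v_i)\ .$$
Let $x^g$ give each point its first label of highest score. Note that
\begin{equation}\label{eq:unary}
b(u,x^g_u)\ge\max_jb(u,j)-6N\ .
\end{equation}
Let $x^*$ maximize $F^\xi$, chosen as a function of $\xi$ alone, and let $g^*_i=x^*_{v_i}$. By optimality, $x^*_u$ maximizes $\phi^*(u,j)=b(u,j)+w^\xi_j(u,X^*_j\setminus\{u\})$ over $j$.

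Call a label \emph{frequent} in $g$ if it occurs at least $\alpha a/(2k)$ times. Call $u$ \emph{tied} for $g$ if $|\phi_g(u,i)-\phi_g(u,j)|\le4\omega N$ for some frequent $i$ and some $j\ne i$. Each of the following holds with probability at least $1-\beta$.
\begin{enumerate}
\item All but $\alpha N$ points $u$ have $|\phi_{g^*}(u,j)-\phi^*(u,j)|\le2\omega N$ for every $j$. Indeed, given $\xi$, the mean of $\phi_{g^*}(u,j)$ is within $1\le\omega N$ of $\phi^*(u,j)$. By Hoeffding's inequality it deviates from its mean by more than $\omega N$ with probability at most $\alpha\beta/k$. Now apply Markov's inequality.
\item Every label $i$ with $|X^*_i|\ge\alpha N/k$ is frequent in $g^*$. This is again Hoeffding's inequality.
\item For every guess $g$, at most $2\alpha N$ points outside $R$ are tied. To see this, fix $g$ and condition on the $v_i$ and on the values of $\xi$ on $R$. For $u\notin R$ and frequent $i$, the variable $\xi_{ui}$ enters $\phi_g(u,i)$ with coefficient at least $\alpha N/(2k)$, and enters no other score. So $u$ is tied with probability at most $k^2\cdot8\omega N\cdot\frac{2k}{\alpha N}\cdot\frac4\delta=\alpha$, independently for different $u$. The claim fails for $g$ with probability at most $\exp(-2\alpha^2N)\le\beta k^{-a}$.
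\end{enumerate}
Suppose that $u$ satisfies the bound in item 1, lies in a cluster of $x^*$ of size at least $\alpha N/k$, and is not tied for $g^*$. No label outscores $x^*_u$ by more than $4\omega N$, so all other labels score below it. Hence $h(x^{g^*},x^*)\le5\alpha N$. Each differing point loses at most $6N$ in the pair terms and, by \eqref{eq:unary}, at most $6N$ in $b$. Thus $F^\xi(x^{g^*})\ge F^\xi(x^*)-60\alpha N^2$.

\medskip\noindent\emph{Choosing a guess.} The number $F^\xi(x^g)-\sum_u\max_jb(u,j)$ is the sum over $(u,v)\in U^2$ of
$$\tfrac12\,w^\xi_{x^g_u}(u,v)\,\one_{u\ne v,\ x^g_u=x^g_v}+\tfrac1N\big(b(u,x^g_u)-\max_jb(u,j)\big)\ .$$
By \eqref{eq:unary} these terms lie in $[-8,8]$. With probability at least $1-\beta$, a sample of $a'$ uniform pairs therefore estimates the sum to within $\alpha N^2$ for all $k^a$ guesses. Let $\hat g$ have the best estimate and output $x^{\hat g}$. Its value is within $62\alpha N^2=\eta N^2$ of the maximum of $F^\xi$.

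\medskip\noindent\emph{Implementation.} Let $R'$ consist of $R$ and the endpoints of the sampled pairs. To compute $\hat g$ and the output on $R'$, we need only the pairs inside $R'$ and the values of $\xi$ on $R'$. We draw those values by applying Lemma~\ref{lem:noise} to $S\equiv0$. Conditioned on all this, the other $\xi_{uj}$ are still independent with law $\mu$.

Let $u\notin R'$. If $j$ does not occur in $\hat g$ then $\phi_{\hat g}(u,j)=b(u,j)$. Otherwise $\phi_{\hat g}(u,j)$ is a known affine function of $p_{uj}+\xi_{uj}$, where $p_{uj}$ is the average of $w_j(u,v_i)$ over the indices with $\hat g_i=j$. Lemma~\ref{lem:noise} produces this sum from $O(\delta^{-2}\log n)$ queries in expectation, without learning either summand. The resulting output is within total variation distance $Nkn^{-4}\le\beta$ of the idealized one.
\end{proof}

We can now describe the algorithm. Its parameters are
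$$\delta=\frac\eps{608},\qquad\eta=\frac{\delta^3}{200k^4},\qquad M_t=\frac{\eta^2n}{2^tk},\qquad r_t=\frac{\delta M_t}k,\qquad A_t=\frac{\delta r_t^2}4\ .$$
First apply Lemma~\ref{lem:coarse} to $W$, with parameters $\delta$ and $A_0/n^2$, and call the result $x^0$. For $u\ne v$ put $w_j(u,v)=s(u,v)+2\delta$ if $u,v\in X^0_j$, and $w_j(u,v)=s(u,v)-2\delta$ otherwise. These weights stay fixed from now on.

At level $t$ we hold a labeling $x^t$ of $V$, a set $U_t$ of free points, and a system $F_t$ on $U_t$ with weights $w_j$ and numbers $b_t(u,j)$. We view $F_t$ as a function on the set $\Omega_t$ of labelings that agree with $x^t$ outside $U_t$. Initially $U_0=V$ and $b_0=0$. For $u\in U_t$ and $j\ne x^t_u$, let $\Gamma_t(u,j)$ be the gain in $F_t$ when we start at $x^t$ and move $u$ alone to cluster $j$. Let $m_t(u,j)=|X^t_{x^t_u}|+|X^t_j|$. Cluster sizes always count all points, free or not.

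We perform the steps of Figure~\ref{fig:alg} for $t=0,1,\dots$ until we reach a level $T$ with $U_T=\emptyset$, and output $x=x^T$. Each estimate in Steps 1 and 2 uses $O(\delta^{-2}\log n)$ uniform points of the set in question, so that all of them are accurate with probability at least $1-1/n$. In the next three lemmas we assume that they are, and that all calls to Lemma~\ref{lem:coarse} succeed.

\begin{figure}[t]
\fbox{\parbox{0.97\linewidth}{
\begin{enumerate}
\item For all $u\in U_t$ and $j$, estimate $w_j(u,X^t_j\cap U_t)$ to within $\delta|X^t_j|$. This gives estimates $\hat\Gamma_t(u,j)$ with error at most $\delta m_t(u,j)$. \emph{Freeze} $u$ if its cluster has size at least $M_t$ and $\hat\Gamma_t(u,j)\le2\delta m_t(u,j)$ for all $j\ne x^t_u$. Let $Z^t_j$ be the set of points of $X^t_j$ just frozen, and let $U_{t+1}=U_t\setminus\bigcup_jZ^t_j$.
\item For all $u\in U_{t+1}$ and $j$, compute an estimate $\hat w_j(u,Z^t_j)$ with error at most $\delta|Z^t_j|$. Set
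$$b_{t+1}(u,j)=b_t(u,j)+\hat w_j(u,Z^t_j)+\begin{cases}\delta|Z^t_j|+\delta r_t\one_{|X^t_j|\ge r_t}&j=x^t_u\ ,\\-\delta|Z^t_j|&j\ne x^t_u\ .\end{cases}$$
\item Apply Lemma~\ref{lem:coarse} to $F_{t+1}$, with both parameters equal to $\eta$. Let $x^{t+1}$ be the result on $U_{t+1}$, and $x^t$ elsewhere.
\end{enumerate}}}
\caption{Level $t$ of the algorithm}\label{fig:alg}
\end{figure}

\begin{lem}\label{lem:shrink}
For all $t<T$ we have $\max_{\Omega_t}F_t\le F_t(x^t)+A_t$ and $|U_{t+1}|\le2kM_t$. Moreover, $T\le\log_2n+2$.
\end{lem}
\begin{proof}
By the choice of the weights, $F_0(y)-F_0(x^0)=W(y)-W(x^0)-2\delta P(x^0,y)\le A_0$.

Assume the first claim at level $t$. Consider a point of $U_{t+1}$ whose cluster in $x^t$ has size at least $M_t$. It has a move with $\Gamma_t(u,j)>\delta M_t$. Relabeling one other point changes the gain of this move by at most $4$. If there were $\lceil\delta M_t/8\rceil$ such points, moving them one after another would gain more than $\delta M_t/2$ each. The total would exceed $\delta^2M_t^2/16>A_t$, which is impossible. So there are fewer than $\delta M_t/8$ of them. The smaller clusters hold at most $kM_t$ points, and so $|U_{t+1}|\le2kM_t$. The same count shows that $U_{t+1}=\emptyset$ once $M_t\le1$.

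On $N$ points we have $P\le N^2$. The error in Step 3 is therefore at most $3\eta(2kM_t)^2\le A_{t+1}$.
\end{proof}

A point was frozen because it was well placed in $x^t$, so we must show that the final clustering stays close to $x^t$. This is the purpose of the bonus $\delta r_t$. We must also show that the bonuses distort the objective only slightly. For $u\in U_{t+1}$ put
$$\pi_t(u,j)=b_{t+1}(u,j)-b_t(u,j)-w_j(u,Z^t_j)\ .$$
Then
\begin{equation}\label{eq:shift}
F_{t+1}(y)=F_t(y)+\sum_{u\in U_{t+1}}\pi_t(u,y_u)+\text{const}\qquad\text{on }\Omega_{t+1}\ .
\end{equation}

\begin{lem}\label{lem:drift}
The output $x$ satisfies the following for all $t\le T$.
\begin{enumerate}
\item[(a)] $\max_{\Omega_t}F_t\le F_t(x)+\frac43A_t$.
\item[(b)] $h(x^t,x)\le2\delta M_t$.
\item[(c)] For $y,y'\in\Omega_t$, the differences $F_t(y)-F_t(y')$ and $F_0(y)-F_0(y')$ are within $5\delta\sum_{u:\,y_u\ne y'_u}(|X_{y_u}|+|X_{y'_u}|)$ of each other.
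\end{enumerate}
\end{lem}
\begin{proof}
Claims (a) and (b) are trivial for $t=T$, and we use backward induction. Let $\nu_t$ be the number of points that lie in a cluster of $x^t$ of size at least $r_t$ and have a different label in $x$. By Step 2, $\pi_t(u,j)\le0$ for $j\ne x^t_u$, while $\pi_t(u,j)\ge\delta r_t\one_{|X^t_j|\ge r_t}$ for $j=x^t_u$. Both $x$ and $x^t$ lie in $\Omega_{t+1}$. Using Lemma~\ref{lem:shrink}, then \eqref{eq:shift}, and then (a) at level $t+1$, we get
$$A_t\ \ge\ F_t(x)-F_t(x^t)\ \ge\ F_{t+1}(x)-F_{t+1}(x^t)+\delta r_t\nu_t\ \ge\ -\tfrac13A_t+\delta r_t\nu_t\ .$$
Hence $F_t(x^t)\le F_t(x)+A_t/3$, which with Lemma~\ref{lem:shrink} gives (a). Also $\nu_t\le r_t/3$, so $h(x^t,x)\le kr_t+r_t/3\le2\delta M_t$, which is (b).

For (c), note that $|\pi_t(u,j)|\le2\delta|Z^t_j|+\delta r_t\one_{|X^t_j|\ge r_t}$. The sets $Z^t_j$ are disjoint subsets of $X_j$. If $|X^t_j|\ge r_t$, then $|X_j|\ge r_t-\nu_t\ge2r_t/3$. As the $r_t$ halve, their sum over such levels is at most $3|X_j|$. Thus $\sum_t|\pi_t(u,j)|\le5\delta|X_j|$, and (c) follows by iterating \eqref{eq:shift}.
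\end{proof}

\begin{lem}\label{lem:stationary}
The output $x$ is $\eps$-stationary.
\end{lem}
\begin{proof}
Fix $y$, labeled as in Lemma~\ref{lem:align}, and write $D=D(x,y)$. Call $u$ \emph{moved} if $y_u\ne x_u$, and in that case put $m(u)=|X_{x_u}|+|X_{y_u}|$. By \eqref{eq:D}, $\sum_um(u)\le D$. Let $y^t\in\Omega_t$ agree with $y$ on $U_t$ and with $x$ elsewhere, so that $y^0=y$ and $y^T=x$. Let $\tau$ be the first level with $h(x,y^\tau)>\delta M_\tau$, or $\tau=T$ if there is none.

Let $t<\tau$. Pass from $y^{t+1}$ to $y^t$ by relabeling, one at a time, the moved points $u$ that were frozen at level $t$. Each of them has $x_u=x^t_u$ and $\Gamma_t(u,y_u)\le3\delta m_t(u,y_u)$. Every intermediate labeling differs from $x$ in at most $\delta M_t$ points, and so, by Lemma~\ref{lem:drift}(b), from $x^t$ in at most $3\delta M_t$ points. Relabeling $u$ therefore increases $F_t$ by at most $3\delta m_t(u,y_u)+12\delta M_t$. Next, $m_t(u,y_u)\ge M_t$ and $m(u)\ge m_t(u,y_u)-2\delta M_t$, which give $M_t\le m_t(u,y_u)\le2m(u)$. So the increase in $F_t$ is at most $30\delta m(u)$. By Lemma~\ref{lem:drift}(c), the increase in $F_0$ is at most $35\delta m(u)$. Summing over $t<\tau$,
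$$F_0(y)-F_0(y^\tau)\le35\delta\sum_{\text{moved }u\notin U_\tau}m(u)\ .$$

If $\tau=T$ then $y^\tau=x$. Otherwise \eqref{eq:D} gives $D\ge4\delta^2M_\tau^2/k$, and so $\frac43A_\tau\le\delta D$. By Lemma~\ref{lem:drift}(a) and (c),
$$F_0(y^\tau)-F_0(x)\le\delta D+5\delta\sum_{\text{moved }u\in U_\tau}m(u)\ .$$
In both cases $F_0(y)-F_0(x)\le36\delta D$. Since $|w_j-s|\le2\delta$, we conclude that
$$\cost(x)-\cost(y)=W(y)-W(x)\le36\delta D+2\delta P(x,y)\le38\delta D\le\eps\,d(x,y)\ .\qedhere$$
\end{proof}

Our main result follows.

\begin{thm}\label{thm:main}
For every graph $G$ and every $\eps\in(0,1)$, an $\eps$-stationary $k$-clustering can be found with probability at least $9/10$ using $O(nk\eps^{-2}\log n)+\poly(k/\eps)$ queries and $O(nk\eps^{-2}\log n)+2^{\poly(k/\eps)}$ time. If $G$ is $\eps$-stable, this clustering is the optimal one.
\end{thm}
\begin{proof}
The assumptions of Lemmas~\ref{lem:shrink}--\ref{lem:stationary} fail with probability at most $5\beta(\log_2n+3)+1/n\le1/20$. We abort if a size bound of Lemma~\ref{lem:shrink} is violated.

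Ignore for the moment the terms $L^2$ and $2^L$ in Lemma~\ref{lem:coarse}. Computing $x^0$ and performing Step 1 of level $0$ costs $O(nk\delta^{-2}\log n)$. The work on $U_{t+1}$ costs $O(|U_{t+1}|k\eta^{-2}\log n)=O(2^{-t}nk\log n)$, and these costs sum to $O(nk\log n)$.

In every call, $L\le\Pi\log\log n$ with $\Pi=\poly(k/\eps)$. Hence $L\le\max\{\Pi^2,(\log\log n)^2\}$. Over $O(\log n)$ calls, the ignored terms add up to $O(n)+\poly(k/\eps)$ queries and $O(n)+2^{\poly(k/\eps)}$ time. These are bounds on expectations. Aborting when either is exceeded $40$-fold adds at most $1/20$ to the failure probability.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

The hard instances give many points a cluster that suits them, and hide a slightly better one for about half of these points. The learner must then rule out every alternative, for every such point, with high confidence.

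Let $\eps\le1/24$ and $\rho=4\eps$. Assume for now that
\begin{equation}\label{eq:large}
n\ge C_0k\eps^{-2}\log n
\end{equation}
for a large constant $C_0$. Take disjoint sets $K_1,\dots,K_k$, each of $m=\lceil15n/(16k)\rceil$ \emph{anchors}. The other $N$ points are \emph{test points}, and $n/20\le N\le km/15$. Each test point $u$ has a public \emph{default} label $i_u$, and the defaults are spread evenly over $[k]$. Independently and with probability $\frac12$, it also has a \emph{secret} label $j_u$, uniform in $[k]\setminus\{i_u\}$.

Given the secrets, the signs $s(u,v)$ are independent with the following means $\bar s(u,v)$. Two anchors have mean $1$ if they lie in the same $K_j$, and $-1$ otherwise. A test point $u$ has mean $\rho$ with the points of $K_{i_u}$, and mean $3\rho$ with those of $K_{j_u}$. All remaining pairs have mean $-\rho$. Let $x^*$ give label $j$ to $K_j$, and give each test point its secret if it has one and its default otherwise.

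\begin{lem}\label{lem:stable}
With probability $1-o(1)$, every clustering $y$ with $d(x^*,y)>0$, with any number of clusters, satisfies $\cost(y)>\cost(x^*)+\eps\,d(x^*,y)$.
\end{lem}
\begin{proof}
By Chernoff's bound we may assume that each cluster of $x^*$ has at most $m/4$ test points. Write $d=d(x^*,y)=d_0+d_1+d_2$, where $d_\ell$ counts the changed pairs that contain $\ell$ test points. Let $\bar W$ be $W$ with $\bar s$ in place of $s$. We bound the three contributions to $\bar W(x^*)-\bar W(y)$.
\begin{enumerate}
\item Pairs of anchors contribute $d_0$.
\item For a test point $u$, let $a_u$ be the number of anchors of its cluster in $x^*$ from which $y$ separates it. If $u$ has no secret, each changed pair between $u$ and an anchor contributes $\rho$. Suppose $u$ has default $i$ and secret $j$, and $y$ puts it with $b_u$ points of $K_i$. Then there is an additional term $2\rho(a_u-b_u)$. Let $e_{ij}$ be the number of pairs in $K_i\times K_j$ that $y$ puts together. We have $e_{ij}\ge(m-a_u)b_u\ge m(b_u-a_u)$, so the additional term is at least $-2\rho e_{ij}/m$. At most $m/2$ test points have $\{i_u,j_u\}=\{i,j\}$. The total contribution is thus at least $\rho d_1-\rho d_0$.
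\item A changed pair of test points contributes $\rho$ if $y$ joins it and $-\rho$ if $y$ splits it. A split pair $u,v$ has $a_u+a_v\ge m$, so there are at most $\frac14\sum_ua_u\le d_1/4$ split pairs. The total contribution is at least $\rho d_2-\rho d_1/2$.
\end{enumerate}
Altogether, $\bar W(x^*)-\bar W(y)\ge\rho d/2=2\eps d$.

Now let $e=s-\bar s$ and $\kappa=C\sqrt{(\log n)/m}$. By Hoeffding's inequality and union bounds, the following hold with probability $1-o(1)$. For all $u$ and $j$, $|e(u,X^*_j)|\le\kappa|X^*_j|$. For all $\ell$ and all $z\in\{0,\pm1\}^V$ with support of size $\ell$,
$$\Big|\sum_{\{u,v\}}e(u,v)z(u)z(v)\Big|\le C\ell^{3/2}\sqrt{\log n}\le\kappa(\ell^2+\ell m)\ .$$
Apply \eqref{eq:expand} to $e$, using $n$ labels and aligning $y$ by Lemma~\ref{lem:align}. Every point lies in a cluster of $x^*$ of size at least $m$. By \eqref{eq:D}, replacing $\bar W$ by $W$ changes the difference by at most $4\kappa D\le64\kappa d$. This is less than $\eps d$ when $C_0$ is large.
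\end{proof}

\begin{thm}\label{thm:lower}
Let $2\le k\le n$ and $\eps\le1/24$. An algorithm that finds the optimal $k$-clustering of every $\eps$-stable graph with probability at least $2/3$ needs $\Omega(\min\{n^2,nk\eps^{-2}\log n\})$ queries. The same bound therefore holds for finding an $\eps$-stationary clustering.
\end{thm}
\begin{proof}
Assume \eqref{eq:large} first. The partition $x^*$ determines which test points have secrets and what those are. By Lemma~\ref{lem:stable} and averaging, an algorithm with $q$ queries yields a deterministic one that recovers this information with probability $2/3-o(1)$. We may assume that it never repeats a query.

A \emph{slot} is a pair $(u,j)$, where $u$ is a test point and $j\ne i_u$. There are $B=N(k-1)$ slots. Draw the answers of each slot in advance, as a list which is read in order whenever a pair between $u$ and $K_j$ is queried. No other answers depend on the secrets. Let $\Lambda_{uj}$ be the likelihood ratio of the answers read in slot $(u,j)$, under mean $3\rho$ against mean $-\rho$. Given the transcript, the secrets of different points are independent, and
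$$\Pr[u\text{ has no secret}\mid\text{transcript}]=\Big(1+\frac1{k-1}\sum_{j\ne i_u}\Lambda_{uj}\Big)^{-1}\ .$$

Suppose $u$ has no secret. Along the list of any of its slots, the log-likelihood ratio is a random walk with steps of size $O(\rho)$ and mean $-O(\rho^2)$. Let $q_0=c\rho^{-2}\log N$ for a small constant $c$. By Kolmogorov's inequality, with probability at least $0.99$ the ratio stays above $N^{-1/2}$ during the first $q_0$ steps. Call a slot \emph{quiet} if its point has no secret and this event occurs. Different points are independent, so with probability $1-o(1)$ there are at least $0.4B$ quiet slots.

Suppose that $q\le0.1Bq_0$. Then at most $0.1B$ slots are read more than $q_0$ times, so at least $0.3B$ quiet slots end with $\Lambda_{uj}\ge N^{-1/2}$. Let $f_u$ be the fraction of the slots of $u$ that are of this kind. The posterior probability of the true secrets is at most
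$$\prod_u\big(1+f_uN^{-1/2}\big)^{-1}\le\exp(-0.15\sqrt N)=:\zeta\ .$$
By conditioning on the transcript, the probability that the output is correct and has posterior probability at most $\zeta$ is itself at most $\zeta$. So the algorithm succeeds with probability $o(1)$, a contradiction. Hence $q>0.1Bq_0=\Omega(nk\eps^{-2}\log n)$.

If \eqref{eq:large} fails, decrease $k$ and then, if needed, increase $\eps$. This gives $2\le k'\le k$ and $\eps\le\eps'\le1/24$ with $n/2\le C_0k'\eps'^{-2}\log n\le n$. Lemma~\ref{lem:stable} allows any number of clusters, so the instances built for $k',\eps'$ are $\eps$-stable for $k$ clusters with probability $1-o(1)$. They require $\Omega(n^2)$ queries.
\end{proof}

\section{Conclusions and Future Work}

For $n\ge\poly(k/\eps)$ and $\eps\le1/24$, finding an $\eps$-stationary $k$-clustering takes $\Theta(nk\eps^{-2}\log n)$ queries, and so does solving $\eps$-stable instances exactly. Up to a constant, this is the size of the single SRRA of Lemma~\ref{lem:srra}. For smaller $n$, Theorems~\ref{thm:prox} and~\ref{thm:lower} leave a gap of $O(\log^3n)$, which we have not closed.

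The stopping rule of Section~\ref{sec:srra} uses only the triangle inequality and the integrality of the distance. It therefore applies to other problems that admit SRRAs, such as ranking from pairwise preferences \citep{ABE14}. We do not know whether stationarity can be had there, too, at the price of a single SRRA.

\end{document}
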